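# Optimal designs for Stokes–Darcy level-set models without the Eikonal constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Li and Zhu proved that a level-set model of Stokes–Darcy flow with Beavers–Joseph–Saffman coupling has optimal designs among viscosity solutions of the Eikonal equation, for fixed regularization parameters. We prove existence with no geometric constraint, among all phase functions of bounded variation and among all sets of finite perimeter. The perimeter weight must be at least a constant times the slip coefficient times the squared size of the data. The result holds for every viscosity contrast in two dimensions and for moderate contrast in three. For velocity tracking, counterexamples show that the condition on the weight is sharp up to the constant. We also prove that nearly optimal level-set designs converge, along subsequences, to optimal sets as the interface width vanishes. On compact families of $C^1$ interfaces we remove both regularization parameters, with no condition on the weight, and obtain optimal designs for the Stokes–Darcy system itself.

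**Keywords:** Topology optimization, Stokes–Darcy systems, level-set method, sets of finite perimeter, sharp-interface limit, nonexistence

## 1 Introduction

Flow past a permeable body is usually modeled by coupling the Stokes equations to Darcy's law, with the friction law of Beavers, Joseph and Saffman (BJS) on the interface [2, 3]. In the design of channels and filters, and in the reconstruction of a permeable bed from velocity data, both the interface and its topology are unknown. An existence theory should therefore restrict the competing geometries as little as possible.

For a given interface the coupled problem is well understood [4]. Bukač, Muha and Salgado [5] proved convergence of a diffuse formulation with separate Stokes and Darcy unknowns. Stoter et al. [6] used a diffuse formulation with a single velocity, and Angot, Carbou and Péron [7] studied the limit of vanishing viscosity in the porous region. These convergence results concern a fixed geometry.

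For flow models with bulk resistance only, existence of optimal designs goes back to Borrvall and Petersson [8] and Wiker, Klarbring and Borrvall [9]. Perimeter penalization, as in Ambrosio and Buttazzo [10], yields optimal sets when the state depends only on bulk coefficients; see Garcke and Hecht [11] for the phase-field approach to Stokes flow. Unknown interfaces with Navier friction or a Robin term were treated by Bucur, Chambolle, Giacomini and Nahon [12] and by Guarino Lo Bianco, La Manna and Velichkov [13]. There the objective is built from the energy that the state minimizes, so design and state can be minimized jointly. The objectives considered here lack that structure.

The closest work is that of Zhou, Li and Zhu [1], whose model we use. Their Theorem 2.1 gives minimizers of a viscous-energy objective and a tracking objective, for fixed interface width $\varepsilon$ and fixed ersatz-material floor $\eta$. The admissible functions are the viscosity solutions of $|\nabla\phi|=1$ in a ball of $W^{1,\infty}$. Such a function has no interior local minimum, as one sees by testing with a constant. Hence every component of the fluid region $\{\phi<0\}$ must reach the outer boundary, and even the signed distance function of a straight interior channel is excluded. Larger design classes and consistency with the sharp-interface model are left open in [1].

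The obstacle is the BJS term. Wrinkles and thin porous flakes can disappear in a limit and still change the friction, so a perimeter bound does not make the state continuous. The effect on the objective is of the order of the lost perimeter times the state and adjoint velocities. For a general design, however, no pointwise bound on these velocities is available. We replace an arbitrary design by one that satisfies a trace inequality, and we estimate the change in the objective using only the state and adjoint of the replacement. Our contributions are as follows.

- We prove existence among all $BV$ phase functions and among all sets of finite perimeter, under a lower bound on the perimeter weight (Theorem 2.1). We also prove convergence of the level-set problems as $\varepsilon\to0$ (Theorem 2.2).
- We show that this lower bound is sharp up to a constant for the tracking objective. The theorem of [1] becomes false if viscosity solutions are replaced by almost-everywhere solutions (Theorem 2.3).
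- We prove existence for the Stokes–Darcy problem, and convergence as $(\varepsilon,\eta)\to0$, on compact families of $C^1$ interfaces (Theorem 2.4).

The replacement step follows the idea of Ekeland's principle [14]. Penalized perimeter problems have been used to select better sets in [15, 16]. We also use Maz'ya's level-set approach to trace inequalities [17] and Meyers' perturbation argument [18].

Section 2 states the model and the results. Section 3 studies the dependence of the state and objective on the design. Section 4 constructs the counterexamples, and Section 5 concludes. Appendices A and B prove the existence and convergence theorems.

## 2 Optimization model

### 2.1 Sharp-interface model

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain. Fix the viscosity $\mu>0$, the permeability $K>0$ and any $\bar\alpha>0$. The slip coefficient satisfies $0<\alpha\le\bar\alpha$, and we put $\beta:=\alpha\mu/\sqrt K$.

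The data are $f,u_{\rm obs}\in L^2(\Omega)^d$ and a solenoidal boundary lifting $u_D\in W^{1,q_0}(\Omega)^d$ with $q_0>d$. This is more than the $H^1$ lifting assumed in [1]. Set
$$\mathcal D:=\|f\|_{L^2}+\|u_D\|_{W^{1,q_0}}+\|u_{\rm obs}\|_{L^2}.$$
Let $\mathcal V$ be the space of solenoidal fields in $C_c^\infty(\Omega)^d$, and let $V$ and $H$ be its closures in $H^1$ and $L^2$. We write $\mathcal Ev$ for the symmetric gradient and $\sigma$ for $(d-1)$-dimensional Hausdorff measure. For a bilinear form, $a[v]:=a(v,v)$.

Suppose that $\Omega_f=\{\phi<0\}$ and $\Omega_p=\{\phi>0\}$ are Lipschitz open sets, separated by an interface $\Gamma$ with tangential projection $P_\tau$. Define
$$V^0_\phi:=\{v\in H:\ v|_{\Omega_f}\in H^1(\Omega_f)^d,\ v=0\text{ on }\partial\Omega_f\cap\partial\Omega\},$$
$$a^0_\phi(z,v):=\int_{\Omega_f}2\mu\,\mathcal Ez:\mathcal Ev\,dx+\int_{\Omega_p}\frac\mu K z\cdot v\,dx+\beta\int_\Gamma P_\tau z\cdot P_\tau v\,d\sigma,$$
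with traces taken from the fluid side. The Stokes–Darcy problem with BJS coupling is
$$u\in u_D+V^0_\phi,\qquad a^0_\phi(u,v)=\int_\Omega f\cdot v\,dx\quad\forall v\in V^0_\phi.\tag{2.1}$$

### 2.2 State equations for general designs

Let $\delta_\varepsilon(t)=\varepsilon^{-1}\cos^2(\pi t/(2\varepsilon))$ for $|t|<\varepsilon$, and $\delta_\varepsilon(t)=0$ otherwise. Let $\mathcal H_\varepsilon(t)=\int_{-\infty}^t\delta_\varepsilon$. The model of [1] depends on $\phi$ only through $\theta=\mathcal H_\varepsilon(\phi)$, so it extends to the classes
$$\mathcal B:=BV(\Omega;[0,1]),\qquad \mathcal B_0:=BV(\Omega;\{0,1\}).$$
Write $D\theta=\nu_\theta|D\theta|$ and $P(\theta):=|D\theta|(\Omega)$. We say that $\theta_n\to\theta$ *strictly* if $\theta_n\to\theta$ in $L^1$ and $P(\theta_n)\to P(\theta)$.

For $\eta\in(0,1)$ put
$$h_f(\theta):=1-(1-\eta)\theta,\qquad h_p(\theta):=\eta+(1-\eta)\theta,\qquad M(\xi):=|\xi|I-\frac{\xi\otimes\xi}{|\xi|},$$
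with $M(0):=0$. Define $a_\theta:=c_\theta+\beta m_\theta$, where
$$c_\theta(z,v):=\int_\Omega\Big(2\mu h_f(\theta)\,\mathcal Ez:\mathcal Ev+\frac\mu K h_p(\theta)\,z\cdot v\Big)dx,\qquad m_\theta(z,v):=\int_\Omega M(\nu_\theta)z\cdot v\,d|D\theta|.$$

Sobolev functions are identified with their precise representatives. These are defined $\sigma$-a.e., hence $|D\theta|$-a.e., and convergence in $H^1$ implies convergence $\sigma$-a.e. along a subsequence. By Korn's inequality and Fatou's lemma, $V_\theta:=\{v\in V:m_\theta[v]<\infty\}$ is a Hilbert space with scalar product $a_\theta$. Thus there is a unique state
$$u_\theta\in u_D+V_\theta,\qquad a_\theta(u_\theta,v)=\int_\Omega f\cdot v\,dx\quad\forall v\in V_\theta.\tag{2.2}$$
For $\theta=\mathcal H_\varepsilon(\phi)$ this is exactly the velocity of [1]. For $\theta\in\mathcal B_0$ the interface is sharp, and the porous phase is a Brinkman medium with viscosity $\eta\mu$.

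We use the following Stokes estimate in Lipschitz domains; see [20] for $d=3$ and [21] for both dimensions. After decreasing $q_0$ within $(d,4]$, the solution $w\in V$ of $\int\mathcal Ew:\mathcal Ev\,dx=\langle F,v\rangle$ for all $v\in V$ satisfies
$$\|w\|_{W^{1,q}}\le C\|F\|_{W^{-1,q}},\qquad 2\le q\le q_0.\tag{2.3}$$
Hence the orthogonal projection $\Pi$ of $L^2(\Omega)^{d\times d}$ onto $\mathcal E(V)$ has a finite norm $N_q\ge1$ on $L^q$. By the Riesz–Thorin theorem, $N_q\to1$ as $q\downarrow2$. Define
$$\eta_0:=\inf_{d<q\le q_0}\big(1-N_q^{-1}\big).$$
Then **$\eta_0=0$ if $d=2$**, and $\eta_0<1$ if $d=3$. If $\eta>\eta_0$, fix $q\in(d,q_0]$ with $(1-\eta)N_q<1$. Otherwise take $q=q_0$. Put $q':=q/(q-1)$ and $s:=1-2/q$.

We call $\theta\in\mathcal B$ *regular* if
$$\Lambda(\theta):=\sup\Big\{\int_\Omega|v|\,d|D\theta|:\ v\in C_c^\infty(\Omega),\ \|\nabla v\|_{L^{q'}}\le1\Big\}<\infty.$$
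Lipschitz functions and indicators of Lipschitz subdomains are regular. Applying the definition to $|v|^2$, and using the Sobolev embedding and $q>d$, gives
$$\int_\Omega|v|^2\,d|D\theta|\le C\Lambda(\theta)\|v\|_{H^1}^2\qquad\forall v\in H_0^1(\Omega)^d.\tag{2.4}$$
In particular, $V_\theta=V$ with equivalent norms when $\theta$ is regular.

### 2.3 Topology optimization and main results

For $\gamma\ge0$ and $j\in\{1,2\}$, let $\mathcal J_j:=\Phi_j+\gamma P$, where
$$\Phi_1(\theta):=\int_\Omega2\mu h_f(\theta)|\mathcal Eu_\theta|^2dx,\qquad \Phi_2(\theta):=\frac12\int_\Omega|u_\theta-u_{\rm obs}|^2dx.$$
The objectives of [1] are $\mathcal J_1$ with $\gamma=0$ and $\mathcal J_2$ with $\gamma>0$. A prescribed fluid volume takes the form
$$\int_\Omega\theta\,dx=m_0,\qquad 0<m_0<|\Omega|.\tag{2.5}$$
Our condition on the perimeter weight is
$$\gamma>0\quad\text{and}\quad\gamma\ge C_*\,\alpha\,\mathcal D^2.\tag{2.6}$$

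**Theorem 2.1 (Existence of an optimal design).** *Let $j\in\{1,2\}$.*

*(a) Let $\eta\in(\eta_0,1)$. There is $C_*=C_*(\Omega,\mu,K,\eta,q_0,\bar\alpha)$ such that, under (2.6), $\mathcal J_j$ attains its minimum on $\mathcal B$ and on $\mathcal B_0$, with or without the constraint (2.5). Every minimizer is regular and has velocity in $W^{1,q}$. Every minimizing sequence has a subsequence converging strictly to a minimizer, with velocities converging strongly in $H^1$.*

*(b) Let $\eta\in(0,1)$ and $\varepsilon>0$. Let $\mathcal A\neq\emptyset$ be bounded in $W^{1,\infty}(\Omega)$ and closed under uniform convergence. Then $\phi\mapsto\mathcal J_j(\mathcal H_\varepsilon(\phi))$ attains its minimum on $\mathcal A$ under (2.6), where $C_*$ now also depends on $\varepsilon$ and on the bound.*

*(c) For all $\eta\in(0,1)$ and $\gamma\ge0$, $\mathcal J_j$ attains its minimum on every nonempty class of regular designs that is sequentially compact for strict convergence.*

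By [1, Lemma A.1], the classes of [1] are covered by (c), so (c) contains [1, Theorem 2.1] for our data. Part (a) needs no Eikonal equation, Lipschitz bound or interface width.

For the next result, let $\mathcal A^\varepsilon$ be the set of all Lipschitz $\phi$ with $|\nabla\phi|=1$ a.e. If (2.5) is imposed, it applies both to $\mathcal H_\varepsilon(\phi)$ and to $\mathcal B_0$.

**Theorem 2.2 (Vanishing interface width).** *Under the hypotheses of Theorem 2.1(a),*
$$\lim_{\varepsilon\to0}\ \inf_{\phi\in\mathcal A^\varepsilon}\mathcal J_j(\mathcal H_\varepsilon(\phi))=\min_{\mathcal B_0}\mathcal J_j.$$
*Suppose that $\varepsilon_n\to0$ and that $\phi_n\in\mathcal A^{\varepsilon_n}$ attain the infima up to $o(1)$. Then a subsequence of $\mathcal H_{\varepsilon_n}(\phi_n)$ converges strictly to a minimizer in $\mathcal B_0$, and the velocities converge strongly in $H^1$.*

**Theorem 2.3 (Sharpness of the threshold).** *Let $\eta\in(0,1)$, $u_D=0$ and $0<\varepsilon\le L$. There is $c_*>0$, independent of $\alpha$ and $\gamma$, with the following property. For all $\alpha\in(0,\bar\alpha]$ and $\gamma>0$, and in each of the two cases below, there are $f,u_{\rm obs}\in L^\infty(\Omega)^d$ with $\gamma\ge c_*\alpha\mathcal D^2$ such that:*

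*(a) $\mathcal J_2$ has no minimizer in $\mathcal B$ and none in $\mathcal B_0$;*

*(b) $\mathcal J_2\circ\mathcal H_\varepsilon$ has no minimizer in $\{|\phi|\le L,\ |\nabla\phi|\le1\}$ and none in $\{|\phi|\le L,\ |\nabla\phi|=1\text{ a.e.}\}$.*

Finally, call $\phi\in C^1(\overline\Omega)$ *transversal* if two conditions hold. First, $\nabla\phi\ne0$ on the zero set of $\phi$ in $\overline\Omega$. Second, wherever that set meets $\partial\Omega$, the boundary is locally $C^2$ and $\nabla\phi$ is not normal to it. Let $\mathcal J_j^0(\phi)$ be the objective computed from the solution of (2.1), with $h_f$ replaced by $\chi_{\Omega_f}$ and $P$ by $\sigma(\Gamma)$.

**Theorem 2.4 (The Stokes–Darcy limit).** *Let $j\in\{1,2\}$ and $\gamma\ge0$. Let $\mathcal A\subset C^1(\overline\Omega)$ be a nonempty compact set of transversal functions. Then $\mathcal J^0_j$ is well defined and continuous on $\mathcal A$, and*
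$$\sup_{\phi\in\mathcal A}\big|\mathcal J_j(\mathcal H_\varepsilon(\phi))-\mathcal J^0_j(\phi)\big|\to0\qquad\text{as }(\varepsilon,\eta)\to(0,0).$$
*The diffuse problems and the Stokes–Darcy problem have minimizers in $\mathcal A$. Every accumulation point of diffuse minimizers minimizes $\mathcal J^0_j$.*

No relation between $\varepsilon$ and $\eta$ is required. A prescribed value of $|\Omega_f|$ can be built into $\mathcal A$.

## 3 Sensitivity analysis for nonsmooth designs

### 3.1 Continuity of the control-to-state map

Norms of $M$ and of its increments are operator norms.

**Lemma 3.1 (The interface term).** *For $\xi,\xi',v\in\mathbb R^d$,*
$$|M(\xi)-M(\xi')|\le2|\xi-\xi'|,\tag{3.1}$$
$$|(M(\xi)-M(\xi'))v|^2\le4|\xi-\xi'|\big(M(\xi)v\cdot v+|\xi'||v|^2\big).\tag{3.2}$$
*If $\theta_n\to\theta$ in $L^1$ and $P(\theta_n)\to P(\theta)+\omega<\infty$, then for $z,v\in C(\overline\Omega)^d$,*
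$$\limsup_n|m_{\theta_n}(z,v)-m_\theta(z,v)|\le2\|z\|_\infty\|v\|_\infty\,\omega.\tag{3.3}$$

*Proof.* The map $M$ is continuous and positively 1-homogeneous, with $|M(\xi)|\le|\xi|$. For orthonormal $\nu,\tau$,
$$M(\nu+t\tau)=M(\nu)-t(\nu\otimes\tau+\tau\otimes\nu)+\frac{t^2}2(I+\nu\otimes\nu-2\tau\otimes\tau)+O(t^3).$$
The radial and tangential first derivatives have norm 1, which gives (3.1).

If $|\xi-\xi'|\le|\xi'|$, then (3.2) follows from (3.1). Otherwise $|\xi|\le2|\xi-\xi'|$. Since $|M(\xi)v|^2=|\xi|\,M(\xi)v\cdot v$, the left side of (3.2) is at most $2|\xi|M(\xi)v\cdot v+2|\xi'|^2|v|^2$, and (3.2) follows again.

The tangential second derivative of $M$ has norm 2, and that of $|\xi|$ equals 1. Both Hessians annihilate the radial direction. Therefore the functions
$$\xi\mapsto2\|z\|_\infty\|v\|_\infty|\xi|\pm M(\xi)z(x)\cdot v(x)$$
are convex. They are also nonnegative, 1-homogeneous and jointly continuous in $(x,\xi)$. By Reshetnyak's theorem [19, Theorem 2.38], their integrals are lower semicontinuous under the weak-$*$ convergence $D\theta_n\to D\theta$. The two signs give (3.3). ∎

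**Lemma 3.2 (Strict continuity).** *Let $\theta_n\in\mathcal B$ converge strictly to a regular $\theta$. Then $u_{\theta_n}\to u_\theta$ strongly in $H^1$, and $\mathcal J_j(\theta_n)\to\mathcal J_j(\theta)$.*

*Proof.* The state $u_n:=u_{\theta_n}$ minimizes $I_n(v):=\frac12a_{\theta_n}[v]-\int f\cdot v$. Define $I$ in the same way for $\theta$. By (3.3) with $\omega=0$, $I_n\to I$ on $u_D+\mathcal V$. Since $\mathcal V$ is dense in $V_\theta$,
$$\limsup_n I_n(u_n)\le I(u_\theta).\tag{3.4}$$
By Korn's inequality, a subsequence of $u_n$ converges weakly in $H^1$ to some $\bar u\in u_D+V$. Weak lower semicontinuity gives $c_\theta[\bar u]\le\liminf c_{\theta_n}[u_n]$. We prove the same inequality for the interface term.

For $k>0$, let $w_n:=u_n\min\{1,k/|u_n|\}$, and define $w$ from $\bar u$ in the same way. Then $w_n\rightharpoonup w$ in $H^1$ and $m_{\theta_n}[w_n]\le m_{\theta_n}[u_n]$.

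Given $\tau>0$, choose $\psi\in C_c^1(\Omega)^d$ with $|\psi|\le1$ and $\int\psi\cdot dD\theta\ge P(\theta)-\tau$. Strict convergence gives
$$\int|\nu_{\theta_n}-\psi|^2d|D\theta_n|\le2\Big(P(\theta_n)-\int\psi\cdot dD\theta_n\Big)\le2\tau+o(1),$$
and the bound $2\tau$ holds for $\theta$. Put $G(z):=(|z|^2-(z\cdot\psi)^2)\psi$. For $|z|\le k$ and $|\nu|=1$,
$$|M(\nu)z\cdot z-G(z)\cdot\nu|\le3k^2|\nu-\psi|.$$
The fields $G(w_n)$ are bounded and compactly supported, and they converge weakly in $H^1$ to $G(w)$. Integration by parts, justified by mollification, yields
$$\int G(w_n)\cdot dD\theta_n=-\int\theta_n\operatorname{div}G(w_n)\,dx\longrightarrow\int G(w)\cdot dD\theta.$$
The last three displays imply $\limsup|m_{\theta_n}[w_n]-m_\theta[w]|\le Ck^2\sqrt\tau$. Letting $\tau\to0$ and then $k\to\infty$ gives $m_\theta[\bar u]\le\liminf m_{\theta_n}[u_n]$.

Together with (3.4), the two lower bounds force $\bar u=u_\theta$ and $c_{\theta_n}[u_n]\to c_\theta[u_\theta]$. Expanding the square gives $c_{\theta_n}[u_n-u_\theta]\to0$. The limit does not depend on the subsequence, so both assertions follow. ∎

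### 3.2 Higher integrability

Fix $B>0$. For the rest of this section, $\mathcal G$ denotes one of the families
$$\{\theta\in\mathcal B:\beta\Lambda(\theta)\le B\}\ \text{ with }\eta>\eta_0,\qquad\text{or}\qquad\{\theta\in\mathcal B:\|\nabla\theta\|_\infty\le B\}\ \text{ with any }\eta.$$
Both are closed under $L^1$ convergence with bounded $P$, and $\beta\Lambda$ is bounded on both. Constants depend only on $\Omega,\mu,K,\eta,q_0,\bar\alpha$ and $B$.

**Lemma 3.3 (Bounded velocities).** *Let $\theta\in\mathcal G$ and $F\in W^{-1,q}$. The solution $w\in V$ of $a_\theta(w,v)=\langle F,v\rangle$ for all $v\in V$ satisfies*
$$\|w\|_\infty+\|w\|_{W^{1,q}}\le C\|F\|_{W^{-1,q}}.$$

*Proof.* Put $h=h_f(\theta)$. We first prove the bound for the solution $w=SF$ of
$$\int h\,\mathcal Ew:\mathcal Ev\,dx=\langle F,v\rangle\qquad\forall v\in V.$$

For the first family, let $w_0$ be the solution with $h=1$. Then $\mathcal Ew=\mathcal Ew_0+\Pi((1-h)\mathcal Ew)$. The map $G\mapsto\Pi((1-h)G)$ is a contraction in both $L^2$ and $L^q$. Hence $\|\mathcal Ew\|_{L^q}\le C\|F\|_{W^{-1,q}}$, and (2.3) bounds the full gradient.

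For the second family, introduce the pressure $p$, so that $\|w\|_{H^1}+\|p\|_{L^2}\le C\|F\|_{H^{-1}}$. Testing with $v/h$, where $v\in V$, gives
$$\int\mathcal Ew:\mathcal Ev\,dx=\langle F,v/h\rangle-\int(h\mathcal Ew-pI):\big(v\otimes\nabla(1/h)\big)\,dx.$$
Since $L^2\subset W^{-1,q}$, estimate (2.3) applies again.

Now define $\langle Zw,v\rangle:=\frac\mu K\int h_p(\theta)w\cdot v\,dx+\beta m_\theta(w,v)$. By the definition of $\Lambda$, $\|Zw\|_{W^{-1,q}}\le C\|w\|_\infty$. As $q>d$, the operator $SZ$ is compact on $V\cap W^{1,q}$.

The full equation reads $2\mu w+SZw=SF$. Its homogeneous version has only the zero solution, by coercivity. The Fredholm alternative therefore shows that $w\in W^{1,q}$, and
$$\|w\|_{W^{1,q}}\le C(\|F\|_{W^{-1,q}}+\|w\|_\infty).$$
Absorb the last term using $\|w\|_\infty\le\tau\|w\|_{W^{1,q}}+C_\tau\|w\|_{L^2}$ and the energy estimate. ∎

### 3.3 Adjoint equations and objective increments

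Since $0<s<1$, the expression
$$\Delta(\zeta,\theta):=\|\zeta-\theta\|_{L^1}^s+\beta P(\zeta-\theta)$$
defines a metric on $\mathcal B$. In part (i) below, no regularity is asked of $\zeta$.

**Lemma 3.4 (Increments of the objective).** *There is $C_1$ such that the following hold for $j\in\{1,2\}$ and $\theta\in\mathcal G$.*

*(i) For every $\zeta\in\mathcal B$, $\ |\Phi_j(\zeta)-\Phi_j(\theta)|\le C_1\mathcal D^2\Delta(\zeta,\theta)$.*

*(ii) If $\theta_n\in\mathcal G$, $\theta_n\to\theta$ in $L^1$ and $P(\theta_n)\to P(\theta)+\omega<\infty$, then*
$$\limsup_n|\Phi_j(\theta_n)-\Phi_j(\theta)|\le C_1\beta\mathcal D^2\omega.$$

*Proof.* Let $u=u_\theta$. Let $y\in V$ solve $a_\theta(y,v)=\ell_j(v)$ for all $v\in V$, where
$$\ell_1(v):=\int4\mu h_f(\theta)\,\mathcal Eu:\mathcal Ev\,dx,\qquad\ell_2(v):=\int(u-u_{\rm obs})\cdot v\,dx.$$
Lemma 3.3, applied first to $u-u_D$ and then to $y$, bounds $u$ and $y$ by $C\mathcal D$ in $W^{1,q}\subset C(\overline\Omega)$. In particular, $y$ and $e:=u_\zeta-u$ belong to $V_\zeta\subset V$.

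Put $b:=a_\zeta-a_\theta$. The state equations give $a_\zeta(e,v)=-b(u,v)$ for $v\in V_\zeta$. Consequently
$$a_\zeta[e]=-b(u,e),\qquad\ell_j(e)=a_\theta(y,e)=-b(u,y)-b(y,e).\tag{3.5}$$
The remainder $\Phi_j(\zeta)-\Phi_j(\theta)-\ell_j(e)$ equals $\frac12\|e\|_{L^2}^2$ for $j=2$. For $j=1$ it equals
$$2\mu\int\Big(h_f(\zeta)|\mathcal Ee|^2+\big(h_f(\zeta)-h_f(\theta)\big)\,\mathcal Eu:(\mathcal Eu+2\mathcal Ee)\Big)dx.$$
Since $|\zeta-\theta|\le1$,
$$\|\zeta-\theta\|_{L^{1/s}}\le\|\zeta-\theta\|_{L^1}^s,\qquad\|\zeta-\theta\|_{L^{2/s}}\le\|\zeta-\theta\|_{L^1}^{s/2}.\tag{3.6}$$
The Hölder, Young and Korn inequalities, together with (3.5), now give
$$|\Phi_j(\zeta)-\Phi_j(\theta)|\le|b(u,y)|+|b(y,e)|+C|b(u,e)|+C\mathcal D^2\|\zeta-\theta\|_{L^1}^s.\tag{3.7}$$

(i) Write $\Delta=\Delta(\zeta,\theta)$. Apply Lemma 3.1 to the densities $\xi,\xi'$ of $D\zeta,D\theta$ with respect to $|D\zeta|+|D\theta|$. Estimates (3.1) and (3.6) give $|b(u,y)|\le C\mathcal D^2\Delta$.

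For $z\in\{u,y\}$, estimate (3.2) and the Cauchy–Schwarz inequality give
$$\beta|(m_\zeta-m_\theta)(z,e)|\le2\|z\|_\infty\big(\beta P(\zeta-\theta)\big)^{1/2}\Big(\beta m_\zeta[e]+\beta\int|e|^2d|D\theta|\Big)^{1/2}.$$
By (2.4) and Korn's inequality, the expression in the last bracket is at most $Ca_\zeta[e]$. Estimating the bulk terms by (3.6), we obtain
$$|b(z,e)|\le C\mathcal D\,\Delta^{1/2}a_\zeta[e]^{1/2}.$$
With $z=u$, (3.5) yields $a_\zeta[e]\le C\mathcal D^2\Delta$. Thus every term on the right of (3.7) is at most $C\mathcal D^2\Delta$.

(ii) Take $\zeta=\theta_n$ in (3.7). By Lemma 3.3, the differences $e_n$ are bounded by $C\mathcal D$ in $W^{1,q}$. Any subsequence therefore has a further subsequence along which they converge uniformly. The bulk contributions in (3.7) tend to zero by (3.6). By (3.3), each interface contribution has upper limit at most $C\beta\mathcal D^2\omega$. ∎

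## 4 Examples without an optimal design

We prove Theorem 2.3. The data are chosen so that the best possible friction is distributed over a volume and cannot be produced by an admissible design. In part (a) it is approximated by many small inclusions, in the spirit of Cioranescu and Murat [22].

### 4.1 A reference vortex

Assume $0\in\Omega$. Let $x^\perp=(-x_2,x_1)$ if $d=2$, and $x^\perp=(-x_2,x_1,0)$ if $d=3$. Put $\rho=|x^\perp|$ and $r=|x|$. Rotations below are those of the $(x_1,x_2)$-plane.

Choose a smooth, concave, nondecreasing $T$ on $[0,\infty)$ that equals the identity near $0$ and is constant on $[1/8,\infty)$. Set
$$g_0:=(1-r)_+^2,\qquad g:=T(\rho g_0)/\rho,\qquad w:=g\,x^\perp.$$
The field $w$ is a smooth function of $g_0x^\perp\in W^{2,\infty}$, so $w\in W^{2,\infty}$. Since $g$ is rotation invariant, $\operatorname{div}w=0$ and $2|\mathcal Ew|^2=\rho^2|\nabla g|^2$. Since $\max\rho g_0=4/27>1/8$, the speed $|w|$ attains its maximum $w_*$ on an open set.

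Write $t=\rho g_0$. For $r<1$, concavity of $T$ and the bound $-\partial_rg_0\ge g_0$ give
$$-\rho\,\partial_rg=\frac{T(t)-tT'(t)}r-T'(t)\rho\,\partial_rg_0\ge T(t)=|w|.$$
Thus $2|\mathcal Ew|^2\ge|w|^2$.

Let $u^*(x):=\lambda w(x/r_0)$, where $\lambda>0$, $\overline B_{r_0}\subset\Omega$ and $r_0^2\le K/2$. Then
$$A:=(1-\eta)\mu\Big(2|\mathcal Eu^*|^2-\frac{|u^*|^2}K\Big)\ge\frac{(1-\eta)\mu}{2r_0^2}|u^*|^2.$$
For a Lipschitz design $\theta^*$ and a bounded function $\kappa$, chosen below, define
$$f:=-\operatorname{div}\big(2\mu h_f(\theta^*)\mathcal Eu^*\big)+\Big(\frac\mu Kh_p(\theta^*)+\kappa\Big)u^*,\qquad u_{\rm obs}:=u^*-f.$$

For $\theta\in\mathcal B$, put $e=u_\theta-u^*\in V_\theta$. The state equation gives $\int f\cdot e=a_\theta[e]+\int f\cdot u^*-a_\theta[u^*]$. Hence, with a constant $J_0$ independent of $\theta$,
$$\mathcal J_2(\theta)=J_0+\tfrac12\|e\|_{L^2}^2+a_\theta[e]+R(\theta),\qquad R(\theta):=\int A\theta\,dx+\gamma P(\theta)-\beta m_\theta[u^*].\tag{4.1}$$
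Moreover, $a_\theta(e,v)=F_\theta(v)$ on $V_\theta$, where
$$F_\theta(v):=(c_{\theta^*}-c_\theta)(u^*,v)+\int\kappa u^*\cdot v\,dx-\beta m_\theta(u^*,v).$$
For regular $\theta$ it follows that
$$\|e\|_{L^2}^2+a_\theta[e]\le C\|F_\theta\|_{H^{-1}}^2.\tag{4.2}$$

In both constructions, $r_0$ and the bounds on $\nabla\theta^*$ and $\kappa$ will be independent of $\alpha$ and $\gamma$. We will also have $\beta\lambda^2w_*^2\le2\gamma$. Therefore $\mathcal D^2\le C\lambda^2\le C\gamma/\alpha$, as the theorem requires.

### 4.2 Designs of bounded variation

*Proof of Theorem 2.3(a).* Choose $\lambda$ so that $\beta\lambda^2w_*^2=\gamma$, and choose a cube $Q$ on which $\beta|u^*|^2=\gamma$. Take $\theta^*=0$ and $\kappa=\chi_Q$.

Then $R\ge0$. If $R(\theta)=0$, then $\theta=0$ a.e. on the open set $\{u^*\ne0\}$. In that case $F_\theta(u^*)=\int_Q|u^*|^2>0$, so $e\ne0$. By (4.1), $\mathcal J_2>J_0$ on $\mathcal B$.

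It remains to approach $J_0$ within $\mathcal B_0$. Divide $Q$ into $n^d$ equal cubes $Q_i$ with centers $z_i$. At each $z_i$ place a circular cylinder (a rectangle if $d=2$) of height $n^{-3}$, with axis orthogonal to $u^*(z_i)$. Choose its two flat faces to have total area $|Q_i|/\beta$. Its diameter is $O(n^{-d/(d-1)})=o(1/n)$, and its lateral area is $o(n^{-d})$.

Let $\theta_n$ be the indicator of the union of the cylinders. Then $\theta_n\to0$ in $L^1$, and
$$|D\theta_n|\overset{*}{\rightharpoonup}\beta^{-1}\chi_Q\,dx,\qquad\int(u^*\cdot\nu_{\theta_n})^2d|D\theta_n|\to0.$$
Hence $R(\theta_n)\to0$, and the measures $\chi_Qu^*dx-\beta M(\nu_{\theta_n})u^*|D\theta_n|$ tend weakly-$*$ to zero.

We show that these measures also tend to zero in $H^{-1}$. For every ball of radius $t$ we have $|D\theta_n|(B_t)\le Ct^{d-1}$, with $C$ independent of $n$. Indeed, a ball with $t\le1/n$ meets boundedly many cylinders, each of them convex, and a larger ball has mass at most $C\min\{t^d,1\}$. By the Meyers–Ziemer inequality [23], this density bound implies $\int|v|\,d|D\theta_n|\le C\|\nabla v\|_{L^1}$ for $v\in C_c^\infty(\mathbb R^d)$.

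Let $v\in C_c^\infty(\Omega)^d$ with $\|v\|_{H^1}\le1$, and let $v_\tau$ be its mollification at scale $\tau$. Then $\|v-v_\tau\|_{L^2}\le C\tau$. The trace inequality applied to $|v-v_\tau|^2$ gives $\int|v-v_\tau|^2d|D\theta_n|\le C\tau$. For fixed $\tau$, the fields $v_\tau$ form a precompact subset of $C(\overline Q)^d$. Thus the upper limit of the $H^{-1}$ norms is at most $C\sqrt\tau$, for every small $\tau$.

The bulk part of $F_{\theta_n}$ also tends to zero. By (4.1) and (4.2), $\mathcal J_2(\theta_n)\to J_0$. ∎

### 4.3 Level-set designs

*Proof of Theorem 2.3(b).* Choose $\lambda$ so that $\beta\lambda^2w_*^2=2\gamma$, and put $k:=(\beta|u^*|^2-\gamma)_+$. With the convention $k/A=0$ where $k=0$,
$$\frac kA(x)=\frac{\beta r_0^2}{(1-\eta)\mu}\left[\frac{(|w|^2-w_*^2/2)_+}{2|\mathcal Ew|^2-r_0^2|w|^2/K}\right](x/r_0).$$
The numerator and denominator in the bracket are uniformly Lipschitz. The denominator is at least $w_*^2/4$ on the support of the numerator. Hence $|\nabla(k/A)|\le C\bar\alpha r_0$. For $r_0$ small, the rotation-invariant function
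$$\phi^*:=-\varepsilon+\frac{2\varepsilon}\pi\arctan\frac{\pi k}{\varepsilon A}\in[-\varepsilon,0)$$
therefore satisfies $|\nabla\phi^*|\le1/2$. Take $\theta^*=\mathcal H_\varepsilon(\phi^*)$ and $\kappa=\beta\delta_\varepsilon(\phi^*)$.

For $|t|<\varepsilon$, the derivative of $t\mapsto A\mathcal H_\varepsilon(t)-k\delta_\varepsilon(t)$ is
$$\delta_\varepsilon(t)\Big(A-\frac{\pi k}\varepsilon\cot\frac{\pi(t+\varepsilon)}{2\varepsilon}\Big).$$
So $t=\phi^*(x)$ minimizes this function, and it is the only minimizer where $k(x)>0$. If $|\nabla\phi|\le1$, then
$$R(\mathcal H_\varepsilon(\phi))\ge\int\big(A\mathcal H_\varepsilon(\phi)-k\delta_\varepsilon(\phi)|\nabla\phi|\big)dx\ge\int\big(A\theta^*-k\delta_\varepsilon(\phi^*)\big)dx=:R^*.$$
Equality would require both $\phi=\phi^*$ and $|\nabla\phi|=1$ a.e. on the nonempty open set $\{k>0\}$, which is impossible. Thus $\mathcal J_2(\mathcal H_\varepsilon(\phi))>J_0+R^*$.

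Take a finite $1/n$-net $\{z_i\}$ of $\Omega$. Let $O_i$ be the orbit of $z_i$ under rotations, and set
$$\phi_n(x):=\min_i\{\phi^*(z_i)+\operatorname{dist}(x,O_i)\}.$$
Then $\phi^*\le\phi_n\le\phi^*+2/n$ in $\Omega$. Also $|\nabla\phi_n|=1$ and $\nabla\phi_n\cdot u^*=0$ a.e. For large $n$, $\phi_n$ belongs to both classes.

Let $\theta_n=\mathcal H_\varepsilon(\phi_n)$. Then $m_{\theta_n}(u^*,v)=\int\delta_\varepsilon(\phi_n)u^*\cdot v\,dx$, so $F_{\theta_n}\to0$ in $H^{-1}$. Since $\delta_\varepsilon(\phi^*)=0$ where $k=0$, we also have $R(\theta_n)\to R^*$. The infimum over each class is therefore $J_0+R^*$, and it is not attained. ∎

## 5 Conclusions

A perimeter weight of order $\alpha\mathcal D^2$ can replace all geometric constraints in the level-set model, and it gives optimal designs with sharp interfaces. For a smaller weight, minimizing sequences of the tracking objective may use vanishing inclusions or wrinkles to create friction that no design realizes.

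Three questions are not settled here. We do not know whether the restriction $\eta>\eta_0$ in Theorems 2.1(a) and 2.2 is necessary in three dimensions. Sharpness of the threshold is proved only for the tracking objective. The case $\eta=0$ is treated only on compact families of $C^1$ interfaces.

## Appendix A. Regularization and existence of optimal designs

Put $W(\theta):=\int_\Omega\theta(1-\theta)\,dx$, so that $\mathcal B_0=\{\theta\in\mathcal B:W(\theta)=0\}$.

**Lemma A.1 (Replacement by a regular design).** *There is $B=B(\Omega,\mu,K,q,\bar\alpha)$ such that for every $\zeta\in\mathcal B$ there is $\hat\zeta\in\mathcal B$ with*
$$\int\hat\zeta\,dx=\int\zeta\,dx,\qquad W(\hat\zeta)\le W(\zeta),\qquad\beta\Lambda(\hat\zeta)\le B,$$
$$P(\hat\zeta)+\frac1{2\beta}\Delta(\hat\zeta,\zeta)\le P(\zeta).\tag{A.1}$$

*Proof.* Minimize $P(\theta)+\frac1{2\beta}\Delta(\theta,\zeta)$ over all $\theta\in\mathcal B$ with $\int\theta=\int\zeta$ and $W(\theta)\le W(\zeta)$. A minimizer $\hat\zeta$ exists by compactness and lower semicontinuity in $BV$. Comparison with $\zeta$ gives (A.1). By the triangle inequality, every competitor $\theta$ satisfies
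$$P(\hat\zeta)\le P(\theta)+\frac12P(\theta-\hat\zeta)+\frac1{2\beta}\|\theta-\hat\zeta\|_{L^1}^s.\tag{A.2}$$

Let $U\Subset\Omega$ be open with smooth boundary. Set $\theta=\hat\zeta$ outside $U$ and $\theta=\chi_{\{x_1>t\}}$ in $U$, with $t$ chosen to preserve the integral. This is a competitor. The slice $U\cap\{x_1=t\}$ lies in the orthogonal projection of $\partial U$ onto that hyperplane, so $|D\theta|(\overline U)\le2\sigma(\partial U)$. Inequality (A.2) becomes
$$|D\hat\zeta|(\overline U)\le2\sigma(\partial U)+\frac12\big(2\sigma(\partial U)+|D\hat\zeta|(\overline U)\big)+\frac{|U|^s}{2\beta}.$$
Hence $|D\hat\zeta|(\overline U)\le6\sigma(\partial U)+\beta^{-1}|U|^s$.

Let $v\in C_c^\infty(\Omega)$ with $\|\nabla v\|_{L^{q'}}\le1$. By Sard's theorem, we may take $U=\{|v|>t\}$ for a.e. $t>0$. Integration in $t$ and the coarea formula give
$$\beta\int|v|\,d|D\hat\zeta|\le6\beta\|\nabla v\|_{L^1}+\int_0^\infty|\{|v|>t\}|^s\,dt.$$
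The Sobolev inequality bounds $v$ in $L^r$, where $1/r=1-1/q-1/d$. Thus $|\{|v|>t\}|\le\min\{|\Omega|,Ct^{-r}\}$. Finally, $rs>1$ is equivalent to $q>d$, so the last integral is bounded. ∎

*Proof of Theorem 2.1.* (a) Let $\mathcal G$ be the first family of Section 3.2, with $B$ from Lemma A.1. Take $C_*:=4C_1\mu/\sqrt K$, so that $\gamma\ge4C_1\beta\mathcal D^2$. Lemma 3.4(i) and (A.1) give
$$\mathcal J_j(\hat\zeta)+\frac\gamma{4\beta}\Delta(\hat\zeta,\zeta)\le\mathcal J_j(\zeta)\qquad\forall\zeta\in\mathcal B.\tag{A.3}$$

Consider any sequence $\zeta_n\in\mathcal B$ with $\mathcal J_j(\zeta_n)\to\ell<\infty$. The perimeters $P(\hat\zeta_n)$ are bounded because $\gamma>0$. Along a subsequence, $\hat\zeta_n\to\theta\in\mathcal G$ in $L^1$ and $P(\hat\zeta_n)\to P(\theta)+\omega$, with $\omega\ge0$. Lemma 3.4(ii) and (A.3) yield
$$\mathcal J_j(\theta)+\frac\gamma2\,\omega+\frac\gamma{4\beta}\limsup_n\Delta(\hat\zeta_n,\zeta_n)\le\ell.\tag{A.4}$$
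Moreover, $W(\theta)\le\liminf W(\zeta_n)$, and $\theta$ satisfies (2.5) if the $\zeta_n$ do.

Apply this to a minimizing sequence in any of the four classes. The limit $\theta$ lies in the same class. By (A.4), it is a minimizer, $\omega=0$, and $\Delta(\hat\zeta_n,\zeta_n)\to0$. Thus $\zeta_n\to\theta$ strictly, and Lemma 3.2 gives convergence of the velocities.

If $\zeta$ is any minimizer, then (A.3) forces $\zeta=\hat\zeta\in\mathcal G$. Lemma 3.3 then gives $u_\zeta\in W^{1,q}$.

(b) A minimizing sequence has a subsequence converging uniformly to some $\phi\in\mathcal A$. The corresponding designs lie in the second family of Section 3.2, with $B=\varepsilon^{-1}(1+\sup_{\mathcal A}\|\nabla\phi\|_\infty)$. Passing to a further subsequence, their perimeters converge. Lemma 3.4(ii) shows that $\phi$ is a minimizer as soon as $\gamma\ge C_1\beta\mathcal D^2$.

(c) By Lemma 3.2, $\mathcal J_j$ is sequentially continuous on the class. ∎

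*Proof of Theorem 2.2.* Let $\chi_E$ be a minimizer in $\mathcal B_0$. We first construct $\phi_\varepsilon\in\mathcal A^\varepsilon$ with $\mathcal H_\varepsilon(\phi_\varepsilon)\to\chi_E$ strictly.

If $\chi_E$ is constant, an affine function suffices. Otherwise there are bounded smooth open sets $E_k\subset\mathbb R^d$ with $\chi_{E_k}\to\chi_E$ in $L^1(\Omega)$ and $\sigma(\partial E_k\cap\overline\Omega)\to P(\chi_E)$; see [19, Theorem 3.42 and Remark 3.43]. Let $\psi_k$ be the signed distance to $\partial E_k$, positive in $E_k$. As $\varepsilon\to0$, the measures $\delta_\varepsilon(\psi_k)\,dx$ converge weakly-$*$ to surface measure on $\partial E_k$. Hence
$$\limsup_{\varepsilon\to0}P(\mathcal H_\varepsilon(\psi_k))\le\sigma(\partial E_k\cap\overline\Omega).$$
A diagonal choice gives the required $\phi_\varepsilon$, except for the volume constraint.

Suppose that (2.5) is imposed and $\int\mathcal H_\varepsilon(\phi_\varepsilon)>m_0$. Fix a density point $z\in\Omega$ of $E$, and replace $\phi_\varepsilon$ by $\min\{\phi_\varepsilon,|x-z|-r\}$ with $r\ge-\varepsilon$. The gradient still has length 1 a.e. At $r=-\varepsilon$ the design is unchanged. For fixed $r>0$, its integral tends to $m_0-|E\cap B_r(z)|<m_0$ as $\varepsilon\to0$. By continuity, some $r_\varepsilon\to0$ restores (2.5), and the perimeter increases by at most $C(r_\varepsilon+\varepsilon)^{d-1}$. A volume deficit is corrected in the same way with $\max\{\phi_\varepsilon,r-|x-z'|\}$, where $z'$ is a density point of $\Omega\setminus E$.

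Since $\chi_E$ is regular, Lemma 3.2 shows that the upper limit of the infima is at most $\mathcal J_j(\chi_E)$.

Now let $\phi_n$ be as in the theorem, and put $\zeta_n=\mathcal H_{\varepsilon_n}(\phi_n)$. Along a subsequence, $\mathcal J_j(\zeta_n)\to\ell\le\mathcal J_j(\chi_E)$. The function $\delta_\varepsilon$ is even and increases on $[-\varepsilon,0]$, so $\mathcal H_\varepsilon(1-\mathcal H_\varepsilon)\le\varepsilon\delta_\varepsilon$. Since $|\nabla\phi_n|=1$, this gives $W(\zeta_n)\le\varepsilon_nP(\zeta_n)\to0$.

The limit $\theta$ in (A.4) therefore belongs to $\mathcal B_0$ and satisfies any imposed volume constraint. Consequently $\ell=\mathcal J_j(\theta)=\mathcal J_j(\chi_E)$, and $\zeta_n\to\theta$ strictly. Lemma 3.2 gives convergence of the velocities. Since the sequence $\varepsilon_n\to0$ was arbitrary, the infima converge. ∎

## Appendix B. Convergence to the Stokes–Darcy problem

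*Proof of Theorem 2.4.* Let $\phi_n\to\phi$ in $\mathcal A$, and let $\Omega_f,\Omega_p,\Gamma$ correspond to $\phi$. By transversality, each phase is a finite union of Lipschitz domains with disjoint closures. We treat two cases together:

- the sharp case, with $a_n=a^0_{\phi_n}$ and $V_n=V^0_{\phi_n}$;
- the diffuse case, with $a_n=a_{\mathcal H_{\varepsilon_n}(\phi_n)}$ and $V_n=V$, where the floor is $\eta_n$ and $(\varepsilon_n,\eta_n)\to0$.

*Step 1: Coordinates.* A partition of unity gives a $C^1$ vector field $X$, supported near $\overline\Gamma$ and tangent to $\partial\Omega$, with $X\cdot\nabla\phi>0$ on $\overline\Gamma$. Its flow provides $C^1$ coordinates $(y,t)\in\overline\Gamma\times(-t_0,t_0)$ on a neighborhood of $\overline\Gamma$ in $\overline\Omega$.

Let $\psi_n\to\phi$ in $C^1$. By the implicit function theorem, for large $n$ the zero set of $\psi_n$ is a graph $t=g_n(y)$, with $g_n\to0$ in $C^1$. Fix $\chi\in C_c^\infty(-t_0,t_0)$ equal to 1 near $0$. The maps $T_n(y,t)=(y,t+\chi(t)g_n(y))$ extend to $C^1$ diffeomorphisms of $\overline\Omega$. They tend to the identity in $C^1$ and map $\Omega_f$ onto $\{\psi_n<0\}$.

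*Step 2: Lower bound.* Let $z\in\{0,u_D\}$ and $w_n\in z+V_n$. Suppose that $w_n\rightharpoonup w$ in $L^2$ and that $a_n[w_n]$ is bounded. We claim that
$$w\in z+V^0_\phi,\qquad a^0_\phi[w]\le\liminf_na_n[w_n].\tag{B.1}$$
In the diffuse case, the bounds $h_f(\theta)\ge1-\theta$ and $h_p(\theta)\ge\theta$, together with the coarea formula, give
$$a_n[w_n]\ge\int\delta_{\varepsilon_n}(t)\,a^0_{\phi_n-t}[w_n]\,dt.$$
So there is $\psi_n=\phi_n-t_n$, with $|t_n|\le\varepsilon_n$, such that $a^0_{\psi_n}[w_n]\le a_n[w_n]$. In the sharp case take $\psi_n=\phi_n$.

Put $\tilde w_n=w_n\circ T_n$. Then $\tilde w_n\rightharpoonup w$ in $L^2(\Omega)$, and
$$\|\mathcal E\tilde w_n-(\mathcal Ew_n)\circ T_n\|_{L^2(\Omega_f)}\le o(1)\|\nabla\tilde w_n\|_{L^2(\Omega_f)}.$$
Korn's second inequality bounds $\tilde w_n$ in $H^1(\Omega_f)$. Hence $\tilde w_n\to w$ weakly in $H^1(\Omega_f)$, and strongly in $L^2(\Omega_f)$ and $L^2(\partial\Omega_f)$. The boundary condition passes to the limit, and $H$ is weakly closed. Changing variables in the three terms of $a^0_{\psi_n}$ proves (B.1).

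*Step 3: Coercivity.* For large $n$,
$$\|v\|_{L^2}^2\le Ca_n[v]\qquad\forall v\in V_n.\tag{B.2}$$
Otherwise, along a subsequence, there are weakly convergent $v_n\in V_n$ with $\|v_n\|_{L^2}=1$ and $a_n[v_n]\to0$. By Step 2, $v_n\circ T_n$ converges strongly in $L^2(\Omega_f)$, and it tends to zero in $L^2(\Omega_p)$. The limit $v\in V^0_\phi$ has norm 1 and satisfies $a^0_\phi[v]=0$.

The tangential trace of $v$ on $\Gamma$ vanishes because $\beta>0$. Its normal trace vanishes because $v$ is solenoidal and zero in $\Omega_p$. Thus $v\in H_0^1(\Omega_f)^d$ and $\mathcal Ev=0$, so $v=0$, a contradiction. For a constant sequence, (B.2) and Korn's inequality also show that (2.1) is well posed.

*Step 4: Density of $\mathcal V$ in $V^0_\phi$.* Let $v\in V^0_\phi$. Reflection in $t$, followed by a cutoff, extends $v|_{\Omega_f}$ to a field $\tilde v\in H_0^1(\Omega)^d$. The zero extension of $v-\tilde v$ vanishes outside $\Omega_p$ and has divergence $-\operatorname{div}\tilde v\in L^2(\mathbb R^d)$. Therefore $\operatorname{div}\tilde v$ has mean zero on each component $O$ of $\Omega_p$.

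Subtracting a solution of the divergence equation in each $H^1_0(O)^d$, we may assume $\tilde v\in V$. On each $O$, the field $v-\tilde v$ is then solenoidal with zero normal trace. It is thus an $L^2$ limit of solenoidal fields in $C_c^\infty(O)^d$. Both facts on Lipschitz domains are in [24, Chapter III]. Since $\mathcal V$ is dense in $V$, the claim follows.

*Step 5: Convergence.* For $w\in u_D+\mathcal V$, Step 1 and the coarea formula give $a_n[w]\to a^0_\phi[w]$, term by term. The perimeter terms converge for the same reason.

Let $u_n$ and $u$ be the states. They minimize $I_n(w)=\frac12a_n[w]-\int f\cdot w$ and $I(w)=\frac12a^0_\phi[w]-\int f\cdot w$, respectively. By (B.2), $\|u_n\|_{L^2}$ and $a_n[u_n]$ are bounded. Steps 2 and 4 then give $I_n(u_n)\to I(u)$. Hence, for $w\in u_D+\mathcal V$,
$$a_n[u_n-w]=2\big(I_n(w)-I_n(u_n)\big)\longrightarrow a^0_\phi[u-w].$$
By Step 4, the right side can be made arbitrarily small. By (B.2) and the triangle inequality, $u_n\to u$ in $L^2$. The square root of the viscous energy is a seminorm bounded by $a_n[\cdot]^{1/2}$, so the viscous energies converge as well.

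Thus the objectives converge to $\mathcal J_j^0(\phi)$ in both cases. The sharp case gives continuity of $\mathcal J^0_j$. The diffuse case and compactness of $\mathcal A$ then give uniform convergence. Diffuse minimizers exist by Theorem 2.1(c), and the remaining assertions follow from continuity and uniform convergence. ∎
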